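\documentclass[a4paper,10pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newcommand{\norm}[1]{\left\lVert #1\right\rVert_\infty}
\newcommand{\Fit}{\operatorname{Fit}}
\newcommand{\Absorb}{\operatorname{Absorb}}
\newcommand{\G}{\mathcal G}

\title{Approximate Modified Policy Iteration with Two Stored Value Functions:\\ Loss Linear in the Horizon up to a $\log\log$ Factor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study approximate dynamic programming in Markov Decision Processes with horizon $H=1/(1-\gamma)$, when every fitted function carries an error of size $\epsilon$. Lesner and Scherrer showed that a variant of Modified Policy Iteration that loops over $\ell\le H$ policies loses $\Theta(\epsilon H^2/\ell)$. We describe a variant that keeps $\ell\ge2$ value functions, returns a deterministic stationary policy, and loses
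$O\big(\epsilon H(1+\log\log H/\log\ell)\big)$.
Two functions thus give a loss $O(\epsilon H\log\log H)$, and $(\log H)^c$ functions give $O(\epsilon H)$ for any fixed $c>0$. The algorithm uses the value of $\epsilon$, and it fits pointwise maxima as well as Bellman backups. We also prove a matching lower bound for all fixed schemes built from one-step backups and convex monotone combinations.
\end{abstract}

\section{Introduction}

Consider a Markov Decision Process (MDP) with state space $X$, finite action space $A$, transition kernel $P$, bounded reward $r$ and discount factor $\gamma\in(0,1)$. We call $H=1/(1-\gamma)$ the horizon. Functions on $X$ are bounded and measurable, and inequalities and maxima between them are pointwise. A stationary policy $\pi:X\to A$ has an expected reward $r_\pi$ and a kernel $P_\pi$. Its value $v_\pi$ and the optimal value $v_*$ are the respective fixed points of the Bellman operators
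\[
T_\pi v=r_\pi+\gamma P_\pi v\qquad\text{and}\qquad Tv=\max_\pi T_\pi v
\]
\citep{puterman}. These operators are monotone, and adding a constant $c$ to their argument adds $\gamma c$ to their result. We write $\G(v)$ for any policy $\pi$ that is greedy for $v$, meaning $T_\pi v=Tv$. The \emph{loss} of a policy $\pi$ is $\norm{v_*-v_\pi}$.

Modified Policy Iteration (MPI), due to \citet{ps}, has the approximate form
\[
\pi_{k+1}=\G(v_k),\qquad v_{k+1}=(T_{\pi_{k+1}})^{m+1}v_k+\epsilon_{k+1},
\]
where $\epsilon_{k+1}$ is the error made in fitting the new function. The choices $m=0$ and $m=\infty$ give Value and Policy Iteration. With errors of size $\epsilon$, the asymptotic loss is at most $2\gamma\epsilon H^2$ \citep{bt,ampi}. Extending \citet{sl}, \citet{ls} lowered this bound by working with the periodic policy $\pi_{k,\ell}$ that cycles through $\pi_k,\dots,\pi_{k-\ell+1}$. Their evaluation step is
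$v_{k+1}=(T_{\pi_{k+1}}\cdots T_{\pi_{k-\ell+2}})^mT_{\pi_{k+1}}v_k+\epsilon_{k+1}$.
As in their proof, we take the policies of index at most $0$ equal to $\pi_1$.

\begin{theorem}[{\citealp[Theorems 2 and 3]{ls}}]\label{thm:old}
Let $m\ge0$ and $\ell\ge1$. If all errors have max norm at most $\epsilon$, then
\[
\norm{v_*-v_{\pi_{k,\ell}}}\le\frac{2(\gamma-\gamma^k)}{(1-\gamma)(1-\gamma^\ell)}\,\epsilon+\frac{2\gamma^k}{1-\gamma}\norm{v_*-v_0}.
\]
For each $m$ and $\ell$, equality holds on some instance.
\end{theorem}

A greedy policy is stored through the function that defines it. Theorem~\ref{thm:old} therefore gives a loss of order $\epsilon H^2/\ell$ with $\ell\le H$ stored functions, and a loss of order $\epsilon H$ requires about $H$ of them. \citet{scherrer14} compares several algorithms with respect to this trade-off.

Later work reached the order $\epsilon H$ with stationary policies. The algorithm of \citet{capi} does so for known $\epsilon$, again with an $H$-fold increase in memory. The KL-regularized Value Iteration of \citet{kl} relies on the average of all past iterates. A linear architecture stores this average exactly. Otherwise one keeps the iterates or a window of them \citep{staq}, or refits their growing unnormalized sum \citep{dpp}. The closest result with constant memory and deterministic policies that we know is that of \citet[Theorem 2]{lee}. His inexact dual Halpern iteration keeps two vectors and combines them linearly without error. After $K$ steps, the errors contribute $O(\epsilon\log K)$ to its fixed-point residual. Applied to $T$, this gives a loss $O(\epsilon H\log H)$.

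In this article every combination that is stored has to be refitted, at the price of a new error. We show that two functions nevertheless give a loss $O(\epsilon H\log\log H)$, and that a sublogarithmic number gives $O(\epsilon H)$.

\section{Main Results}

We write $\Fit(f)$ for an arbitrary function within $\epsilon$ of $f$ in max norm. The error may be chosen adversarially at each call. An algorithm has \emph{memory} $\ell$ if it keeps at most $\ell$ functions between consecutive calls, each of them being $v_0$ or the result of a call.

Our algorithm takes $m\in\{0,1,\dots,\infty\}$, a memory $\ell\ge2$, the accuracy $\epsilon$, and a bound $D\ge\norm{v_*-v_0}$. It also takes \emph{periods} $1=t_0<t_1<\dots<t_R=L$ such that
\begin{equation}\label{eq:periods}
\frac{t_i}{t_{i-1}}\ \text{ is an integer at most }\ \binom{t_{i-1}+\ell-1}{\ell-1}\qquad(1\le i\le R),
\end{equation}
and an integer $k>L$. Let $n=k-L-1$ and $c_t=(1+\gamma^t)/(1-\gamma^t)$.

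\begin{enumerate}
\item \emph{Iterations.} For $j=0,\dots,n-1$, let
\[
\pi_{j+1}=\G(v_j),\qquad v_{j+1}=\Fit\big(\max\{T_{\pi_{j+1}}v_j,\ (T_{\pi_{j+1}})^{m+1}v_j\}\big).
\]
Then set $w_R=v_n-c_L\eta$, where $\eta=(1-\gamma^n)\epsilon H+\gamma^nD$.

\item \emph{Passes.} For $i=R,\dots,1$, write $t=t_i$ and $s=t_{i-1}$, and run
\[
z_0=w_i-2\epsilon H,\qquad z_j=\Fit(Tz_{j-1}-\epsilon)\quad(1\le j\le t).
\]
Along the way, build a function $\tilde u_i$ within $(s-1)\epsilon$ of
\[
u_i=\max\{z_s,z_{2s},\dots,z_t\}.
\]
Then set $w_{i-1}=\tilde u_i-c_s(s-1)\epsilon$.

\item \emph{Output.} Return $\pi=\G(w_0)$.
\end{enumerate}

The evaluation in step 1 is that of standard MPI whenever $m=0$ or $Tv_j\ge v_j$. In step 2, $\tilde u_i$ is a maximum of at most $\ell$ stored functions. For $\ell=2$, one slot holds the current $z_j$ and the other holds a running maximum that is refitted every $s$ steps. Lemma~\ref{lem:merge} gives the rule for general $\ell$. We call the algorithm \emph{MPI with period reduction}. Its guarantee is proved in Section~\ref{sec:upper}.

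\begin{theorem}\label{thm:upper}
For all $m\ge0$, all $\ell\ge2$ and all periods satisfying \eqref{eq:periods}, MPI with period reduction has memory $\ell$ and makes fewer than $k+2L$ fits. It returns a deterministic stationary policy $\pi$ such that
\[
\norm{v_*-v_\pi}\le\frac{2(\gamma-\gamma^k)}{(1-\gamma)(1-\gamma^L)}\,\epsilon+\frac{4\gamma(R-1)}{1-\gamma}\,\epsilon+\frac{2\gamma^k}{1-\gamma^L}\,D.
\]
\end{theorem}

With $R=1$ we may take $L=\ell$, which gives the error term of Theorem~\ref{thm:old}. Each further pass adds at most $4\epsilon H$, while the largest admissible $L$ grows doubly exponentially in $R$. For $\ell=2$ its successive values are $2$, $6$, $42$, $1806$, $3263442$. To state the resulting trade-off, let
\[
\Lambda=\log_\ell\log_2H.
\]

\begin{corollary}\label{cor}
Let $H\ge2$ and $\ell\ge2$. The periods can be chosen with $H\le L<2H$ so that, for all $m$ and all $k>L$,
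\[
\norm{v_*-v_\pi}\le8(1+\Lambda)\,\epsilon H+4\gamma^kD.
\]
If $\ell\ge1+\log_4H$, the factor $8(1+\Lambda)$ can be replaced by $7.2$.
\end{corollary}

In particular, the loss is $O(\epsilon H)$ as soon as $\ell\ge(\log_2H)^c$ for a fixed $c>0$, after $O(H\log(2+D/(\epsilon H)))$ fits.

Our second result shows that the factor $1+\Lambda$ is necessary for a broad class of algorithms. Call \emph{combination} a map $\phi:\mathbb R^d\to\mathbb R$ that is convex, nondecreasing in each argument, and satisfies $\phi(z+c\mathbf 1)=\phi(z)+c$. Combinations act on functions pointwise. Maxima, weighted means and log-sum-exp are examples, with arbitrary constant offsets.

\begin{definition}\label{def}
A \emph{convex scheme with memory $\ell$} computes functions $f_0=v_0,f_1,\dots,f_K$. After step $a$ it keeps those indexed by a set $S_a$, where $S_0=\{0\}$, $S_a\subseteq S_{a-1}\cup\{a\}$ and $1\le|S_a|\le\ell$. Step $a$ has the form
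\[
f_a=\Fit\Big(\phi_a\big((f_b)_{b\in S_{a-1}},\,Tg_{a,1},\dots,Tg_{a,d_a}\big)\Big),
\]
where $\phi_a$ is a combination and each $g_{a,j}$ is a combination of $(f_b)_{b\in S_{a-1}}$. The output is a policy of period $p\le\ell$ whose first component is greedy for a combination $u$ of $(f_b)_{b\in S_K}$. The integers $K$ and $p$, the sets and the combinations are fixed in advance. They may depend on $\gamma$, $\epsilon$, $\ell$ and $D$.
\end{definition}

For $m=0$, the algorithms of Theorems~\ref{thm:old} and~\ref{thm:upper} are convex schemes. So are the averaged and anchored forms of Value Iteration, with any fixed step sizes and restarts.

\begin{theorem}\label{thm:lower}
Let $\ell\ge2$, $H\ge12\ell$ and $\epsilon>0$. For every convex scheme with memory $\ell$, of any length, there are a deterministic MDP with two actions, an initial function with $\norm{v_*-v_0}\le\epsilon H$, and errors of max norm at most $\epsilon$ for which the output has loss at least
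\[
\frac{1+\Lambda}{108}\,\epsilon H.
\]
\end{theorem}

In this range, the best worst-case loss of a convex scheme is therefore $\Theta((1+\Lambda)\epsilon H)$, with absolute constants. The MDP is a chain with a single backward jump, a simplified form of the example of \citet{ls}. The difficulty lies in choosing errors against an arbitrary scheme, which we do by convex duality in Section~\ref{sec:lower}.

\section{Discussion}

Periodic policies remain behind our result, although the algorithm never stores one. If $w\le T^tw$, then some policy of period $t$ has value at least $w$. A single function can thus certify a policy that would take $t$ functions to write down. Such a certificate is also robust: perturbing $w$ by $\delta$ costs about $\delta H/t$, because the perturbation is paid once per period. A certificate of period $s$ can therefore be refitted about $s$ times for a total cost $O(\epsilon H)$. With two slots, this is enough to take the maximum of $s+1$ iterates spaced $s$ steps apart, which turns a certificate of period $s(s+1)$ into one of period $s$. Taking square roots brings the period from $H$ down to $1$ in about $\log_2\log_2H$ passes.

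Several ingredients are known. That a maximum of iterates turns an inequality for a power of a monotone map into one for the map is classical; see for instance \citet{gg}. It is related to policy switching \citep{cgc}. Lowering noisy backups so as to preserve a Bellman inequality is the monotonicity technique of \citet{swwy}. The maximum in step 1 is a safeguard in the spirit of \citet{by}. The binomial schedule of Lemma~\ref{lem:merge} comes from \citet{bs} and from checkpointing \citep{griewank}. Stages of decreasing scale appear in recursive regularization \citep{az}, and the summation over disjoint ranges in Section~\ref{sec:lower} resembles arguments for bounded-depth circuits \citep{pudlak}. To our knowledge, the repeated reduction of the period, the resulting bound and the lower bound are new.

Theorem~\ref{thm:upper} asks for more than Theorem~\ref{thm:old} in two respects. The algorithm needs the upper bounds $\epsilon$ and $D$, which enter only through constant offsets. Also, the accuracy $\epsilon$ must hold when a maximum is fitted. Such a target is on the same scale as its arguments and has no larger Lipschitz constant than they have, but a given architecture may still fit it less well. Note also that $m$ only affects step 1, since the passes use one-step backups.

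Theorem~\ref{thm:lower} needs some restriction on the targets. An algorithm allowed to scale them up, or to round them to a coarse grid, could undo the errors, and a fixed $\epsilon$ would then be a poor model of function approximation. We do not know whether the lower bound extends to multi-step evaluation, to nonconvex combinations such as medians, or to schedules chosen from the data.

\section{Proof of Theorem~\ref{thm:upper}}\label{sec:upper}

Say that $w$ is a \emph{$t$-certificate} if $w\le T^tw$. We will show that each $w_i$ is a $t_i$-certificate, and follow how far it lies below $v_*$. Four lemmas treat in turn the initial iterations, the perturbation of a certificate, one pass, and the storage of a maximum.

\begin{lemma}[distance bound]\label{lem:dist}
We have $\norm{v_n-v_*}\le\eta$.
\end{lemma}
\begin{proof}
Let $d=\norm{v_j-v_*}$. The target that defines $v_{j+1}$ is at least $Tv_j\ge v_*-\gamma d$. For every $q\ge1$,
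\[
(T_{\pi_{j+1}})^qv_j\le T^qv_j\le v_*+\gamma d,
\]
and this persists as $q\to\infty$. Hence $\norm{v_{j+1}-v_*}\le\gamma d+\epsilon$, and the claim follows by induction.
\end{proof}

\begin{lemma}[perturbation]\label{lem:pert}
Let $u$ be a $t$-certificate and let $\norm{f-u}\le\delta$. Then $w=f-c_t\delta$ is a $t$-certificate, and $w\ge u-\frac{2\delta}{1-\gamma^t}$.
\end{lemma}
\begin{proof}
Since $c_t+1=\frac2{1-\gamma^t}$ and $c_t-1=\frac{2\gamma^t}{1-\gamma^t}$,
\[
u-\frac{2\delta}{1-\gamma^t}\le w\le u-\frac{2\gamma^t\delta}{1-\gamma^t}.
\]
Applying $T^t$ to the first inequality gives $T^tw\ge u-\frac{2\gamma^t\delta}{1-\gamma^t}$. By the second, this is at least $w$.
\end{proof}

\begin{lemma}[period reduction]\label{lem:pass}
If $w_i$ is a $t_i$-certificate, then $u_i$ is a $t_{i-1}$-certificate and $u_i\ge T^{t_i}w_i-2\epsilon H$.
\end{lemma}
\begin{proof}
Write $t=t_i$ and $s=t_{i-1}$. By the definition of $\Fit$,
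\begin{equation}\label{eq:z}
Tz_{j-1}-2\epsilon\le z_j\le Tz_{j-1}.
\end{equation}
As $\gamma H+1=H$, the first inequality gives $z_j\ge T^jw_i-2\epsilon H$ by induction on $j$. Consequently
\[
u_i\ge z_t\ge T^tw_i-2\epsilon H\ge w_i-2\epsilon H=z_0.
\]
Thus $u_i\ge z_{(q-1)s}$ for all $q=1,\dots,t/s$. The second inequality of \eqref{eq:z} now yields
\[
T^su_i\ge T^sz_{(q-1)s}\ge z_{qs}.
\]
Taking the maximum over $q$ gives $T^su_i\ge u_i$.
\end{proof}

\begin{lemma}[storing a maximum]\label{lem:merge}
Let $j,g\ge0$. A stream of at most $\binom{j+g+1}{j}-1$ functions can be absorbed into $j$ slots so that, after each arrival, the maximum of the occupied slots is within $g\epsilon$ of the maximum of the functions received.
\end{lemma}
\begin{proof}
We define a procedure $\Absorb(j,g)$, which is interrupted if the stream ends. For $j=0$ it does nothing. For $g=0$ it keeps the next $j$ functions unchanged, one per slot. Otherwise it proceeds as follows.
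\begin{enumerate}
\item Run $\Absorb(j,g-1)$.
\item When the next function arrives, apply $\Fit$ to the maximum of this function and the $j$ slots. Put the result in one of these slots and empty the others.
\item Run $\Absorb(j-1,g)$ on the empty slots.
\end{enumerate}
By induction on $j+g$, the number of functions absorbed is
\[
\left[\binom{j+g}{j}-1\right]+1+\left[\binom{j+g}{j-1}-1\right]=\binom{j+g+1}{j}-1.
\]
During the first part the error is at most $(g-1)\epsilon$, and the fit raises it to at most $g\epsilon$. The third part represents the maximum of the later functions within $g\epsilon$. The error of a maximum is at most the largest error of its arguments, which proves the claim.
\end{proof}

In a pass, one slot holds the current $z_j$. The functions representing $w_i$ are discarded once $z_1$ has been fitted. We feed $z_s,z_{2s},\dots,z_{t-s}$ to $\Absorb(\ell-1,s-1)$, which accepts them all by \eqref{eq:periods}. We let $\tilde u_i$ be the maximum of its slots and of $z_t$. Then $\norm{\tilde u_i-u_i}\le(s-1)\epsilon$, and the memory is $\ell$.

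The periods at least double, so the passes make $\sum_{i=1}^Rt_i<2L$ backups. Pass $1$ fits no maximum, and pass $i\ge2$ fits fewer than $t_i/2$. The total number of fits is at most $n+3L<k+2L$.

We can now bound the loss. Since $v_*$ is an $L$-certificate, Lemmas~\ref{lem:dist} and~\ref{lem:pert} show that $w_R$ is an $L$-certificate with $w_R\ge v_*-\frac{2\eta}{1-\gamma^L}$. Using Lemmas~\ref{lem:pass} and~\ref{lem:pert} alternately, we see that every $w_i$ is a $t_i$-certificate. Lemma~\ref{lem:pass} also gives $u_R\ge v_*-\Delta$, where
\[
\Delta=\frac{2\gamma^L\eta}{1-\gamma^L}+2\epsilon H=\frac{2}{1-\gamma^L}\Big[(1-\gamma^{k-1})\epsilon H+\gamma^{k-1}D\Big].
\]
Suppose that $u_i\ge v_*-\delta$ for some $i\ge2$ and $\delta\ge0$, and let $s=t_{i-1}$. Then
\begin{align*}
u_{i-1}&\ge T^sw_{i-1}-2\epsilon H&&\{\text{Lemma~\ref{lem:pass}}\}\\
&\ge v_*-\gamma^s\Big(\delta+\frac{2(s-1)\epsilon}{1-\gamma^s}\Big)-2\epsilon H&&\{\text{Lemma~\ref{lem:pert}}\}\\
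&\ge v_*-\delta-4\epsilon H.&&\{1-\gamma^s\ge(1-\gamma)s\gamma^s\}
\end{align*}
As $t_0=1$, we have $w_0=u_1\ge v_*-\Delta-4(R-1)\epsilon H$. Moreover $w_0\le Tw_0=T_\pi w_0$, so the sequence $(T_\pi)^jw_0$ increases to $v_\pi$. Therefore
\[
v_\pi\ge Tw_0\ge v_*-\gamma\Delta-4\gamma(R-1)\epsilon H,
\]
which is the bound of Theorem~\ref{thm:upper}.\qed

\begin{proof}[Proof of Corollary~\ref{cor}]
Let $L_0=1$ and $L_{i+1}=L_i\binom{L_i+\ell-1}{\ell-1}$, and let $R$ be the first index with $L_R\ge H$. Take $t_i=L_i$ for $i<R$ and $L=L_{R-1}\lceil H/L_{R-1}\rceil$. These periods satisfy \eqref{eq:periods}, and $H\le L<2H$. Hence $\gamma^L\le e^{-1}$, and the loss is at most
\[
\big(3.2+4(R-1)\big)\epsilon H+3.2\,\gamma^kD.
\]
It remains to bound $R$. The number $\binom{2\ell-1}{\ell-1}$ is the largest of $2\ell$ binomial coefficients whose sum is $2^{2\ell-1}$, so $L_2\ge4^{\ell-1}$. This gives $R\le2$ when $\ell\ge1+\log_4H$. It also gives $L_2\ge\max\{\ell^2,2^\ell\}$. For $t\ge\ell^2$,
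\[
t\binom{t+\ell-1}{\ell-1}\ge t\,(t/\ell)^{\ell-1}\ge t^{(\ell+1)/2}\ge t^{\sqrt\ell}.
\]
Thus $\log_2L_i\ge\ell^{i/2}$ for all $i\ge2$, and $R\le\max\{2,\lceil2\Lambda\rceil\}\le2+2\Lambda$.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{sec:lower}

Fix a convex scheme. Let $Q_1=4\ell$ and $Q_{i+1}=4\binom{Q_i+\ell}{\ell}$. In this section, $R\ge1$ is any integer such that
\begin{equation}\label{eq:R}
3RQ_R\le H.
\end{equation}
We will force a loss of $R\epsilon H/18$, and choose $R$ at the end.

We first run the scheme on the chain with states $0,1,2,\dots$, in which both actions lead from $x$ to $x+1$ with reward $0$. Thus $Tf(x)=\gamma f(x+1)$. Given a real array $e=(e(a,y))_{0\le a\le K,\,y\ge0}$, start from $f_0=He(0,\cdot)$ and let $e(a,\cdot)$ be the error of step $a$. Write $U_x(e)$ for the resulting value of $u(x)$.

The function $U_x$ is finite, convex and nondecreasing, and it depends only on the entries with $x\le y\le x+K$. It is obtained from $U_0$ by translating the array, so $U_x(0)$ does not depend on $x$. Let $C$ be the set of arrays with entries in $[0,\epsilon]$, and let
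\[
\rho=\max_{e\in C}\,\big(U_0(e)-U_p(e)\big),
\]
where $p$ is the period of the output. Our main task is to prove the following.

\begin{lemma}\label{lem:rho}
We have $\rho\ge pR\epsilon/16$.
\end{lemma}

\subsection{The functions that are close to the output}

Call \emph{path} a sequence of indices $a_1,\dots,a_j$ with $a_1\in S_K$ and $a_{i+1}\in S_{a_i-1}$, where $S_{-1}=\emptyset$. Let $B_q$ be the set of indices that occur in paths with at most $q$ terms.

\begin{lemma}[counting]\label{lem:count}
We have $|B_q|\le\binom{q+\ell}{\ell}-1$.
\end{lemma}
\begin{proof}
We prove this by induction on $q+\ell$, for every sequence of sets of size at most $\ell$ that starts from the empty set and satisfies $S_a\subseteq S_{a-1}\cup\{a\}$. The claim is clear if $q=0$ or $S_K=\emptyset$, which covers $\ell=0$. Otherwise let $c=\min S_K$. Observe that paths are decreasing, and that $b\in S_a$ implies $b\in S_{a'}$ for all $b\le a'\le a$.

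A path that ends above $c$ is a path for the sets $S_a\cap(c,\infty)$, $c\le a\le K$. These have size at most $\ell-1$, because $c\in S_a$. So $B_q$ has at most $\binom{q+\ell-1}{\ell-1}-1$ elements above $c$.

In a path that goes below $c$, the first term below $c$ is not $a_1$, and it belongs to $S_{c-1}$. From that term on, we have a path with at most $q-1$ terms for the sequence stopped at $c-1$. So $B_q$ has at most $\binom{q-1+\ell}{\ell}-1$ elements below $c$. Counting $c$ itself and applying Pascal's rule completes the induction.
\end{proof}

\subsection{Affine minorants of the output}

Let $N=Q_R$. We only consider $U_x$ for $x\le2Np$, so we may restrict arrays to the finitely many entries with $y\le2Np+K$. We say that an array $F$ is a \emph{slope} of $U_x$ if there is $\alpha\in\mathbb R$ such that $\alpha+\langle F,e\rangle\le U_x(e)$ for all real arrays $e$. Slopes are extended by zero to the other entries.

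\begin{lemma}[properties of slopes]\label{lem:slope}
Every slope $F$ of $U_x$ satisfies:
\begin{enumerate}
\item[(i)] $F\ge0$, and $F(a,y)=0$ for $y<x$;
\item[(ii)] $\sum_yF(a,y)\le1$ for all $a\ge1$;
\item[(iii)] for every integer $q\ge1$,
\[
\sum_{a\in B_q\setminus\{0\}}\ \sum_{y<x+q}F(a,y)+\frac qH\sum_{y<x+q}F(0,y)\ \ge\ q\gamma^{q-1}.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
If an array $d$ satisfies $U_x(sd)\le U_x(0)+s\lambda$ for all $s\ge0$, then letting $s\to\infty$ gives $\langle F,d\rangle\le\lambda$. Property (i) follows because $U_x$ is nondecreasing and ignores the entries with $y<x$. Property (ii) follows because raising the error of step $a$ by $s$ raises every later function by at most $s$.

For (iii), define $d(a,y)$ for $y<x+q$ to be $-1$ if $a\in B_q\setminus\{0\}$, and $-q/H$ if $a=0$. Let all other entries be zero. Replacing the array $0$ by $sd$ raises no value. We show, by downward induction on $j=q,\dots,1$, that it lowers $f_a(y)$ by at least
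\[
s\,(q-j+1)\,\gamma^{q-j}\qquad\text{whenever }a\in B_j\text{ and }y<x+j.
\]
For $a=0$ the decrease is $sq$, which suffices. For $a\ge1$ the error of step $a$ contributes $s$, which settles the case $j=q$. If $j<q$, the target of step $a$ at state $y$ is computed from values $f_b(y)$ and $f_b(y+1)$ with $b\in B_{j+1}$. Each of these is lowered by at least $s(q-j)\gamma^{q-j-1}$, so the target is lowered by at least $\gamma$ times this amount. The total decrease is at least $s(q-j)\gamma^{q-j}+s$, as required.

For $j=1$ we obtain $U_x(sd)\le U_x(0)-sq\gamma^{q-1}$, which gives (iii).
\end{proof}

\begin{lemma}[slowly varying slopes]\label{lem:slow}
There are slopes $F_i$ of $U_{ip}$, for $0\le i\le2N$, such that
\[
\sum_{i=0}^{2N-1}\sum_{a,y}\big(F_i(a,y)-F_{i+1}(a,y)\big)^+\le\frac{2N\rho}{\epsilon}.
\]
\end{lemma}
\begin{proof}
We construct affine minorants $A_i=\alpha_i+\langle F_i,\cdot\rangle$ of $U_{ip}$. Let $A_0$ support $U_0$ at $0$, so that $\alpha_0=U_0(0)$. Given $A_i$, translation invariance shows that $U_{(i+1)p}-A_i\ge-\rho$ on $C$. Let $e^*$ minimize this convex function over $C$. By the first-order optimality condition, some subgradient $F_{i+1}$ of $U_{(i+1)p}$ at $e^*$ satisfies
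\[
\langle F_{i+1}-F_i,\ e-e^*\rangle\ge0\qquad\text{for all }e\in C.
\]
Let $A_{i+1}$ support $U_{(i+1)p}$ at $e^*$ with this slope. Then $A_{i+1}-A_i\ge-\rho$ on all of $C$. Evaluating at the array that equals $\epsilon$ where $F_i>F_{i+1}$ and $0$ elsewhere gives
\[
\epsilon\sum_{a,y}\big(F_i(a,y)-F_{i+1}(a,y)\big)^+\le\rho+\alpha_{i+1}-\alpha_i.
\]
We sum over $i$ and use $\alpha_{2N}\le U_{2Np}(0)=\alpha_0$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:rho}}

Give each index $a$ the weight
\[
\sigma_a=\frac2{pN}\sum_{i=0}^{2N-1}\sum_y\big(F_i(a,y)-F_{i+1}(a,y)\big)^+.
\]
By Lemma~\ref{lem:slow}, the total weight $\Sigma=\sum_a\sigma_a$ is at most $4\rho/(p\epsilon)$. It is therefore enough to prove $\Sigma\ge R/4$. Suppose instead that $\Sigma<R/4$.

Let $q=Q_h$ with $1\le h\le R$, and let $b=\lceil q/p\rceil$. Since $p\le q\le N$, we have $b\le N$ and $b\le2q/p$. Define
\[
\mu_a=\frac1N\sum_{i=0}^{N-1}\ \sum_{y<ip+q}F_i(a,y).
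\]
If $y<ip+q$, then $F_{i+b}(a,y)=0$ by Lemma~\ref{lem:slope}(i), so
\[
F_i(a,y)\le\sum_{j=i}^{i+b-1}\big(F_j(a,y)-F_{j+1}(a,y)\big)^+.
\]
Each $j$ occurs for at most $b$ values of $i$, and hence $\mu_a\le q\sigma_a$. Lemma~\ref{lem:slope}(ii) also gives $\mu_a\le1$ for $a\ge1$. Averaging Lemma~\ref{lem:slope}(iii) over $F_0,\dots,F_{N-1}$ and dividing by $q$, we obtain
\begin{equation}\label{eq:band}
\sum_{a\in B_q\setminus\{0\}}\min\Big\{\frac1q,\sigma_a\Big\}\ \ge\ \gamma^{q-1}-\frac{q\sigma_0}{H}\ \ge\ 1-\frac{q(1+\Sigma)}{H}\ \ge\ \frac12.
\end{equation}
The last step uses \eqref{eq:R} and $1+\Sigma\le5R/4$.

Sort the weights as $\sigma_{(1)}\ge\sigma_{(2)}\ge\cdots$, and extend the list by zeros. By Lemma~\ref{lem:count}, the sum in \eqref{eq:band} has fewer than $Q_{h+1}/4$ terms. Its $Q_h/4$ largest terms contribute at most $1/4$. Therefore
\[
\sum_{Q_h/4<j\le Q_{h+1}/4}\sigma_{(j)}\ \ge\ \frac14.
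\]
These ranges of $j$ are disjoint for $h=1,\dots,R$. Summing over $h$ gives $\Sigma\ge R/4$, a contradiction.\qed

\subsection{The loss of the output}

We now modify the chain in one state: in state $p-1$, the second action jumps to state $0$ with reward $-pR\epsilon/18$. The optimal value is still $v_*=0$. Run the scheme on this MDP with an array $e\in C$ that attains $\rho$. Then $\norm{v_*-v_0}\le\epsilon H$, and all errors have norm at most $\epsilon$.

The modification can only increase $T$, and it has no effect on the closed set of states $x\ge p$. All steps are monotone. By induction, each $f_a$ is therefore at least what it was on the chain, with equality for $x\ge p$. The same holds for $u$, so $u(0)-u(p)\ge\rho$. Since $\gamma\ge11/12$, Lemma~\ref{lem:rho} gives
\[
\gamma\big(u(0)-u(p)\big)\ge\frac{11}{192}\,pR\epsilon>\frac{pR\epsilon}{18}.
\]
Every policy that is greedy for $u$ thus jumps in state $p-1$. Started there, the output policy comes back after exactly $p$ steps and jumps again. Its loss is at least
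\[
\frac{pR\epsilon}{18(1-\gamma^p)}\ge\frac{R\,\epsilon H}{18}.
\]

It remains to choose $R$. The value $R=1$ satisfies \eqref{eq:R} because $H\ge12\ell$. In general, $Q_{i+1}\le4(Q_i+1)^\ell\le Q_i^{2\ell}$ and $\log_2Q_1\le2\ell$, so $\log_2Q_R\le(2\ell)^R$. As $3R\le Q_R$,
\[
\log_2(3RQ_R)\le2(2\ell)^R\le\ell^{2R+1}.
\]
Thus \eqref{eq:R} also holds whenever $2R+1\le\Lambda$. We take $R=\max\{1,\lfloor(\Lambda-1)/2\rfloor\}$, which is at least $(1+\Lambda)/6$. This proves Theorem~\ref{thm:lower}.\qed

\section{Numerical Illustration}

The table compares the two upper bounds as $k\to\infty$, in units of $\gamma\epsilon/(1-\gamma)$. The entries are values of the formulas, not experimental results. Theorem~\ref{thm:old} gives $2/(1-\gamma^\ell)$. Theorem~\ref{thm:upper} gives $2/(1-\gamma^L)+4(R-1)$, for which we use the largest admissible periods and the best $R$.

\begin{center}
\begin{tabular}{l|rr|rr|rr}
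&\multicolumn{2}{c|}{$\ell=2$}&\multicolumn{2}{c|}{$\ell=3$}&\multicolumn{2}{c}{$\ell=10$}\\
$\gamma$&Thm.~\ref{thm:old}&Thm.~\ref{thm:upper}&Thm.~\ref{thm:old}&Thm.~\ref{thm:upper}&Thm.~\ref{thm:old}&Thm.~\ref{thm:upper}\\\hline
0.99&100.5&13.8&67.3&10.0&20.9&6.0\\
0.999&1000.5&14.4&667.3&10.0&200.9&6.0\\
0.9999&10000.5&18.0&6667.3&10.6&2000.9&6.0
\end{tabular}
\end{center}

For $\gamma=0.999$, Theorem~\ref{thm:old} needs about 150 stored policies to match the guarantee obtained here with two stored functions.

\begin{thebibliography}{99}\small
\bibitem[Allen-Zhu(2018)]{az} Z.~Allen-Zhu. How to make the gradients small stochastically: even faster convex and nonconvex SGD. \emph{NeurIPS}, 2018.
\bibitem[Azar et~al.(2012)]{dpp} M.~G. Azar, V.~G\'omez and H.~J. Kappen. Dynamic policy programming. \emph{JMLR}, 13, 2012.
\bibitem[Bentley and Saxe(1980)]{bs} J.~L. Bentley and J.~B. Saxe. Decomposable searching problems I: static-to-dynamic transformation. \emph{J. Algorithms}, 1, 1980.
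\bibitem[Bertsekas and Tsitsiklis(1996)]{bt} D.~P. Bertsekas and J.~N. Tsitsiklis. \emph{Neuro-Dynamic Programming}. Athena Scientific, 1996.
\bibitem[Bertsekas and Yu(2012)]{by} D.~P. Bertsekas and H.~Yu. Q-learning and enhanced policy iteration in discounted dynamic programming. \emph{Math. Oper. Res.}, 37, 2012.
\bibitem[Chang et~al.(2004)]{cgc} H.~S. Chang, R.~Givan and E.~K.~P. Chong. Parallel rollout for online solution of partially observable Markov decision processes. \emph{Discrete Event Dyn. Syst.}, 14, 2004.
\bibitem[Davey et~al.(2025)]{staq} A.~Davey, A.~Shilova, B.~Driss and R.~Akrour. StaQ: a finite memory approach to discrete action policy mirror descent. arXiv:2506.13862, 2025.
\bibitem[Gaubert and Gunawardena(2004)]{gg} S.~Gaubert and J.~Gunawardena. The Perron--Frobenius theorem for homogeneous, monotone functions. \emph{Trans. Amer. Math. Soc.}, 356, 2004.
\bibitem[Griewank(1992)]{griewank} A.~Griewank. Achieving logarithmic growth of temporal and spatial complexity in reverse automatic differentiation. \emph{Optim. Methods Softw.}, 1, 1992.
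\bibitem[Lee(2026)]{lee} J.~Lee. Optimal oracle complexity of dual Halpern iteration in normed spaces. arXiv:2610.26484, 2026.
\bibitem[Lesner and Scherrer(2013)]{ls} B.~Lesner and B.~Scherrer. Tight performance bounds for approximate modified policy iteration with non-stationary policies. arXiv:1304.5610, 2013. See also: Non-stationary approximate modified policy iteration, \emph{ICML}, 2015.
\bibitem[Pudl\'ak(1994)]{pudlak} P.~Pudl\'ak. Communication in bounded depth circuits. \emph{Combinatorica}, 14, 1994.
\bibitem[Puterman(1994)]{puterman} M.~L. Puterman. \emph{Markov Decision Processes}. Wiley, 1994.
\bibitem[Puterman and Shin(1978)]{ps} M.~L. Puterman and M.~C. Shin. Modified policy iteration algorithms for discounted Markov decision problems. \emph{Management Science}, 24, 1978.
\bibitem[Scherrer(2014)]{scherrer14} B.~Scherrer. Approximate policy iteration schemes: a comparison. \emph{ICML}, 2014.
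\bibitem[Scherrer et~al.(2012)]{ampi} B.~Scherrer, M.~Ghavamzadeh, V.~Gabillon and M.~Geist. Approximate modified policy iteration. \emph{ICML}, 2012.
\bibitem[Scherrer and Lesner(2012)]{sl} B.~Scherrer and B.~Lesner. On the use of non-stationary policies for stationary infinite-horizon Markov decision processes. \emph{NIPS}, 2012.
\bibitem[Sidford et~al.(2018)]{swwy} A.~Sidford, M.~Wang, X.~Wu and Y.~Ye. Variance reduced value iteration and faster algorithms for solving Markov decision processes. \emph{SODA}, 2018.
\bibitem[Vieillard et~al.(2020)]{kl} N.~Vieillard, T.~Kozuno, B.~Scherrer, O.~Pietquin, R.~Munos and M.~Geist. Leverage the average: an analysis of KL regularization in reinforcement learning. \emph{NeurIPS}, 2020.
\bibitem[Weisz et~al.(2022)]{capi} G.~Weisz, A.~Gy\"orgy, T.~Kozuno and Cs.~Szepesv\'ari. Confident approximate policy iteration for efficient local planning in $q^\pi$-realizable MDPs. \emph{NeurIPS}, 2022.
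\end{thebibliography}

\end{document}
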